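# A Cube-Root Law for Stopping Alternating Least Squares in Low Multilinear Rank Approximation of Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated HOSVD algorithms based on alternating least squares (ALS) stop an inner iteration when two successive relative errors differ by at most a tolerance $\eta$. Their error analysis assumes a different rule, which requires the exact solution. In this paper, we determine what the computable rule guarantees. For a Gaussian start and truncations at most $r$, the worst-case probability of stopping with relative excess error above $\varepsilon\le1/8$ is
$$\min\{1,\ \eta^{1/2}\varepsilon^{-3/2},\ r^{1/4}\eta^{1/2}\varepsilon^{-1}\}$$
up to absolute constants. In particular, the expected relative excess error is $O(\eta^{1/3})$ whatever the dimensions, the truncation and the singular values. The exponent $1/3$ is sharp, and no start chosen independently of the data does better. The results carry over to $t$-HOSVD-ALS and $st$-HOSVD-ALS. The originally proposed start, with entries uniform on $[0,1]$, admits no dimension-free guarantee.

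**Keywords** Low multilinear rank approximation · Alternating least squares · Subspace iteration · Stopping criteria

**Mathematics Subject Classification** 15A69 · 60B20 · 65F15 · 65F55

## 1 Introduction

Higher-order tensors arising in data analysis and scientific computing are often compressed by low multilinear rank approximation. Given $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$, the task is to approach
$$e_{\rm opt}=\min_{\mathcal B}\|\mathcal A-\mathcal B\|_F ,\tag{1.1}$$
where $\mathcal B$ has multilinear rank at most $(R_1,\dots,R_N)$. The truncated HOSVD ($t$-HOSVD) [2] and its sequential variant ($st$-HOSVD) [3] reduce this task to $N$ matrix problems, at the price of a factor $\sqrt N$ in the error.

Xiao, Yang and Li [1] proposed to solve these matrix problems by ALS from a random start. They obtained the bound
$$\|\mathcal A-\hat{\mathcal A}\|_F\le\sqrt N\,\big(e_{\rm opt}+\eta\|\mathcal A\|_F\big),\tag{1.2}$$
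provided that each ALS run stops within $\eta\|\mathcal A\|_F$ of its optimal error. That error is unknown, so their implementation stops once an iteration gains at most $\eta\|\mathcal A\|_F$. We call this the *stagnation rule*. They report that (1.2) survives the replacement in numerical tests. However, ALS also makes little progress near saddle points. How far from optimal can it be when the stagnation rule fires?

ALS generates the same subspaces as subspace iteration [4], and the relevant literature falls into two groups. *A priori* analyses bound the error after a prescribed number of steps [5–10], and do not relate it to the observed progress. Among *a posteriori* methods, random probing certifies the size of the error [7,11], but not its distance from the optimum. Premature stagnation of Ritz values is known as misconvergence [12], and probabilistic safeguards against it exist for an extreme eigenvalue [13]. Differences of successive iterates remain in use as a heuristic error estimate in randomized SVD software [14].

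The closest results are the mixed Ritz value bounds of Zhu and Knyazev [15] and of Massey, Stojanoff and Zárate [16], and the weak quasi-convexity inequality of Alimisis and Vandereycken [17]. They bound the suboptimality in terms of a residual and the tangents of the principal angles to the dominant subspace. Without oversampling, a random start has a few very large tangents. This route therefore leads to an excess error of order $\sqrt{r\eta}$ for truncation $r$ (see Remark 1), which is void for large $r$.

In this paper, we answer the question up to absolute constants. With a Gaussian start and probability at least $1-\delta$, the relative excess error at termination is at most
$$C\min\Big\{\big(\eta/\delta^2\big)^{1/3},\ r^{1/4}\big(\eta/\delta^2\big)^{1/2}\Big\},\tag{1.3}$$
and we prove a matching lower bound. The key step is to deflate the largest tangents in the analysis, and to show that the deflated directions carry only a small share of the error, simultaneously at all iterations. As consequences, (1.2) fails for the stagnation rule, and its correct dimension-free form has $\eta^{1/3}$ in place of $\eta$. We know of no earlier guarantee for this rule that is independent of the size, the truncation and the spectrum.

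Sec. 2 fixes the notation and recalls the algorithms. Sec. 3 analyzes stagnation for matrices, and Sec. 4 treats tensors. Sec. 5 gives the examples behind the lower bounds, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2 Notations and Algorithms

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le r<\operatorname{rank}A$. Arithmetic is exact throughout. We use the following symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal R(X)$ | column space of $X$ |
| $A_{(n)}$, $\times_n$ | mode-$n$ matricization and mode-$n$ product |
| $\langle X,Y\rangle$ | $\operatorname{tr}X^TY$ |
| $X\preceq Y$ | $Y-X$ is positive semidefinite |
| $f(x)$ | the operator monotone function $x/(1+x)$, $x\ge0$ |
| $e_*$ | optimal error $(\sum_{j>r}\sigma_j^2)^{1/2}$ |
| $\tau$ | $r\sigma_{r+1}^2+e_*^2$ |
| $C$, $c$ | positive absolute constants, which may change from line to line |

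A *Gaussian* matrix has independent $N(0,1)$ entries. Note that
$$\tau\le\min\{\|A\|_F^2,\ (r+1)e_*^2\}.\tag{2.1}$$

**Algorithm 1** ALS with the stagnation rule [1]

*Input:* matrix $A$, truncation $r$, tolerance $\eta>0$, start $S\in\mathbb R^{n\times r}$.

1. Let $L_0$ be an orthonormal basis of $\mathcal R(AS)$.
2. For $k=0,1,\dots$, compute
$$R_k=A^TL_k(L_k^TL_k)^{-1},\qquad e_k=\|A-L_kR_k^T\|_F,\qquad L_{k+1}=AR_k(R_k^TR_k)^{-1}.$$
3. At the first $k$ with $e_k-e_{k+1}\le\eta\|A\|_F$, return $L_{k+1}$ and $R_{k+1}$. Write $\hat e=e_{k+1}$.

We have $\mathcal R(L_k)=\mathcal R((AA^T)^kAS)$, and $L_kR_k^T$ is the orthogonal projection of $A$ onto this space. Each update solves a least squares problem, so the *excess*
$$g_k=e_k^2-e_*^2$$
is nonnegative and nonincreasing. In the analysis we continue the iteration past its stopping time.

The algorithm $t$-HOSVD-ALS [1] applies Algorithm 1 to each $A_{(n)}$, with the truncation prescribed for mode $n$, and orthonormalizes the returned left factor to get $U^{(n)}$. The algorithm $st$-HOSVD-ALS also multiplies the current tensor by $U^{(n)T}$ in mode $n$ before going on. We number the modes in processing order. Both algorithms return
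$$\hat{\mathcal A}=\mathcal A\times_1U^{(1)}U^{(1)T}\cdots\times_NU^{(N)}U^{(N)T}.$$
If the rank of a matricization does not exceed its truncation, a Gaussian start captures its whole range almost surely. We then pad the basis and set $\hat e=0$.

## 3 Stagnation of the Alternating Least Squares Iteration

Let $A=U\Sigma V^T$ be the compact SVD, and put $\Omega=V^TS$. The errors $e_k$ do not change when $(A,S)$ is replaced by $(\Sigma,\Omega)$, and $\Omega$ is Gaussian if $S$ is. Split $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $\Omega=\binom{\Omega_1}{\Omega_2}$ after row $r$, and assume that $\Omega_1$ is invertible.

For Lemma 1 and Appendices A and B we scale $A$ so that $\sigma_{r+1}=1$. Put
$$\Delta_1=\Sigma_1^2-I,\quad\Delta_2=I-\Sigma_2^2,\quad D_{1,k}=\Sigma_1^{-2k-1},\quad D_{2,k}=\Sigma_2^{2k+1}.$$
Then $\Delta_t\succeq0$ for $t=1,2$. The diagonal entries of $D_{t,k}$ lie in $(0,1]$ and are nonincreasing in $k$. Moreover,
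$$\mathcal R(L_k)=\mathcal R\binom{I}{T_k},\qquad T_k=D_{2,k}\,\Omega_2\Omega_1^{-1}D_{1,k}.\tag{3.1}$$
The singular values of $T_k$ are the tangents of the principal angles to the dominant subspace. The following deterministic lemma, proved in Appendix A, allows part of $T_k$ to be discarded.

**Lemma 1.** *Let $\Pi_1,\Pi_2$ be orthogonal projectors and $\Phi$ a number such that*
$$\|T_k(I-\Pi_1)\|_F^2\le\Phi,\qquad\|(I-\Pi_2)T_k\|_F^2\le\Phi.\tag{3.2}$$
*If $\Gamma:=\operatorname{tr}\Delta_1\Pi_1+\operatorname{tr}\Delta_2\Pi_2\le g_k/4$, then*
$$g_k^2\le64\,(g_k-g_{k+1})(\Phi+g_k).$$

Our main estimate says that, with high probability, *every* step removes a definite fraction of the excess until the excess is small.

**Theorem 1.** *Let $S$ be Gaussian. For every $A$, every $r<\operatorname{rank}A$ and all $\gamma,\theta>0$,*
$$\mathbb P\big\{\exists k\ge0:\ g_k\ge\gamma\ \text{ and }\ g_k-g_{k+1}\le\theta g_k\big\}\le C\sqrt{\theta\,(1+\tau/\gamma)}.$$

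The proof is given in Appendix B. It requires neither a gap between $\sigma_r$ and $\sigma_{r+1}$ nor a start near the solution.

**Remark 1.** With $\Pi_1=\Pi_2=0$, Lemma 1 is a weighted form of the residual-times-tangent bound [16, Corollary 3.4]. Combined with (B.3) below, this case gives Theorem 1 with the product $re_*^2$ in place of the sum $\tau=r\sigma_{r+1}^2+e_*^2$. The resulting worst-case bound on the relative excess error is of order $\sqrt{r\eta}$. Deflation turns the product into a sum, which never exceeds $\|A\|_F^2$.

Define
$$\psi(\eta,\varepsilon,r)=\min\big\{1,\ \eta^{1/2}\varepsilon^{-3/2},\ r^{1/4}\eta^{1/2}\varepsilon^{-1}\big\}.$$

**Corollary 1.** *Let $S$ be Gaussian, $\nu\ge\|A\|_F$ and $\eta,\varepsilon>0$. The probability that some $k$ satisfies both $e_k-e_{k+1}\le\eta\nu$ and $e_k>e_*+\varepsilon\nu$ is at most*
$$C\sqrt{\frac\eta\varepsilon\Big(1+\frac{\tau}{\varepsilon\nu(2e_*+\varepsilon\nu)}\Big)}.\tag{3.3}$$
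*It is also at most $C\psi(\eta,\varepsilon,r)$.*

***Proof.*** Such a $k$ satisfies $g_k\ge\gamma:=\varepsilon\nu(2e_*+\varepsilon\nu)$ and $g_k\ge\varepsilon\nu e_k$. Hence
$$g_k-g_{k+1}\le2\eta\nu e_k\le(2\eta/\varepsilon)\,g_k,$$
and Theorem 1 gives (3.3).

For the second bound we may assume $\varepsilon<1$, since $e_k\le\nu$. By (2.1), $\tau\le\nu^2$ and $\tau\le\sqrt{r+1}\,e_*\nu$. Thus $1+\tau/\gamma\le2\min\{\varepsilon^{-2},\sqrt r/\varepsilon\}$, and the bound follows from (3.3). ∎

The next theorem shows that $\psi$ is the exact order of the worst-case failure probability.

**Theorem 2.** *Let $\eta,\varepsilon>0$ and $r\ge1$.*

*(a) For a Gaussian start, every matrix $A$ and every truncation at most $r$,*
$$\mathbb P\{\hat e>e_*+\varepsilon\|A\|_F\}\le C\psi(\eta,\varepsilon,r),\qquad\mathbb E\,\hat e\le e_*+C\eta^{1/3}\|A\|_F.$$

*(b) If $\varepsilon\le1/8$, there is a truncation $q\le r$ with the following property. For every distribution of full-rank starts $S\in\mathbb R^{(q+1)\times q}$, some invertible matrix $A$ of order $q+1$ satisfies*
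$$\mathbb P\{\hat e>e_*+\varepsilon\|A\|_F\}\ge c\,\psi(\eta,\varepsilon,r).$$

Part (a) follows from Corollary 1 and
$$\int_0^\infty\min\{1,\eta^{1/2}\varepsilon^{-3/2}\}\,d\varepsilon=3\eta^{1/3}.\tag{3.4}$$
Part (b) is proved in Sec. 5.1.

**Remark 2.** Solving $C\psi\le\delta$ for $\varepsilon$ gives (1.3). Solving it for $\eta$ shows that the tolerance
$$\eta=c\,\delta^2\max\{\varepsilon^3,\ \varepsilon^2/\sqrt r\}$$
delivers accuracy $\varepsilon$ with probability $1-\delta$. For small $\delta$ and $\varepsilon$, no tolerance of larger order does so for all matrices and all truncations at most $r$.

## 4 Error Analysis of $t$-HOSVD-ALS and $st$-HOSVD-ALS

We now give the counterpart of (1.2) for the stagnation rule. The rule may be scaled either by $\|\mathcal A\|_F$ or by the norm of the current matricization. The proof is in Appendix C.

**Theorem 3.** *Run $t$-HOSVD-ALS or $st$-HOSVD-ALS with independent Gaussian starts and tolerance $\eta$. For every $\varepsilon>0$, with probability at least $1-C\sum_n\psi(\eta,\varepsilon,R_n)$,*
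$$\|\mathcal A-\hat{\mathcal A}\|_F\le\sqrt N\,\big(e_{\rm opt}+\varepsilon\|\mathcal A\|_F\big).$$
*Moreover,*
$$\mathbb E\|\mathcal A-\hat{\mathcal A}\|_F\le\sqrt N\,e_{\rm opt}+CN\eta^{1/3}\|\mathcal A\|_F.\tag{4.1}$$

The slack in the factor $\sqrt N$ cannot absorb the cube root, and neither can any larger factor.

**Proposition 1.** *Let $N\ge2$, $\Lambda\ge1$ and $0<\eta\le1$. For either algorithm and any distribution of full-rank starts that is independent of the tensor entries, there are a tensor and a truncation such that, with probability at least $c\Lambda^{-4}$,*
$$\|\mathcal A-\hat{\mathcal A}\|_F\ge\Lambda\,e_{\rm opt}+\tfrac14\eta^{1/3}\|\mathcal A\|_F.$$

The start suggested in [1] has independent entries uniform on $[0,1]$. Its nonzero mean makes the worst case much worse.

**Proposition 2.** *Let $N\ge2$ and $s,\eta\in(0,1)$. Let $b=m^{-1/2}(1,\dots,1)^T\in\mathbb R^m$, let $a\perp b$ be a unit vector, and put*
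$$\mathcal A=a\circ\cdots\circ a+s\,b\circ\cdots\circ b.$$
*For the truncation $(1,\dots,1)$ we have $e_{\rm opt}\le s$. With starts uniform on $[0,1]$, either algorithm gives $\|\mathcal A-\hat{\mathcal A}\|_F^2\ge1-\eta$ with probability at least $1-3/(s^7\eta\,m^{N-1})$.*

Here $\circ$ is the outer product, so $\mathcal A$ is a zero-mean signal plus a constant offset. For large $m$, the algorithms lose almost all of the signal, however small the fixed values of $s$ and $\eta$ are. Theorem 3 shows that drawing Gaussian entries removes this failure. Both propositions are proved in Sec. 5.

**Remark 3.** Suppose that $r\sigma_{r+1}^2\le e_*^2$, as happens when the discarded part is noise spread over many directions. Take $\nu=\|A\|_F$ and $\varepsilon\nu=e_*+C\eta\nu/\delta^2$ in (3.3). Then
$$\hat e\le2e_*+C\eta\delta^{-2}\|A\|_F$$
with probability at least $1-\delta$. For such data and a Gaussian start, the linear dependence on $\eta$ reported in [1] is therefore correct up to constants.

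## 5 Worst-Case Examples

All three lower bounds come from one family, on which ALS can be solved in closed form. Let $A$ have the nonzero singular values $1,\dots,1,s$, with $q$ ones and $0<s<1$. Take truncation $q$ and put $h=1-s^2$. Then $e_*=s$ and $\sqrt q\le\|A\|_F\le\sqrt{2q}$.

Let $z$ be a normal vector to the hyperplane $\mathcal R(\Omega)\subset\mathbb R^{q+1}$, and put
$$\xi=z_{q+1}^2/(z_1^2+\dots+z_q^2).$$
The vector $\Sigma^{-2k-1}z$ is normal to $\mathcal R(L_k)$, so
$$e_k^2=1-h\,f(s^{-4k-2}\xi).$$
Since $f$ is 1-Lipschitz, $1-s^4\le2h$ and $e_0+e_1\ge2s$, we obtain
$$e_0-e_1\le h^2s^{-7}\xi,\qquad e_1^2\ge1-hs^{-6}\xi.\tag{5.1}$$

### 5.1 Arbitrary starts

Let $A=\Sigma O$, where $O$ is a Haar orthogonal matrix independent of $S$. This is a standard symmetrization; compare the lower bound for arbitrary embeddings in [10]. The hyperplane $\mathcal R(OS)$ is uniformly distributed, so $z$ may be taken Gaussian.

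Put $x=s^7\min\{1/4,\eta\sqrt q/h^2\}$. The Paley–Zygmund inequality gives $\mathbb P\{\chi_q^2\ge q/2\}\ge1/12$, and hence
$$\mathbb P\{\xi\le x\}\ge\tfrac1{12}\,\mathbb P\{z_{q+1}^2\le qx/2\}\ge c\min\{1,\sqrt{qx}\}.$$
If $\xi\le x$, then by (5.1) the rule fires at $k=0$ and $\hat e^2\ge1-h/4$. By Fubini's theorem, some fixed $O$ therefore satisfies
$$\mathbb P\{\hat e^2\ge1-h/4\}\ge c\,s^4\min\{1,\ \eta^{1/2}q^{3/4}/h\}.\tag{5.2}$$

***Proof of Theorem 2(b).*** Take $q=\min\{r,\lfloor(8\varepsilon)^{-2}\rfloor\}$ and $h=4\varepsilon\sqrt q\le1/2$. On the event in (5.2),
$$\hat e-s\ge\frac{\hat e^2-s^2}{2}\ge\frac{3h}8=\frac32\varepsilon\sqrt q>\varepsilon\|A\|_F.$$
This event has probability at least $c\min\{1,\eta^{1/2}q^{1/4}/\varepsilon\}$. Since $q\ge\min\{r,\varepsilon^{-2}\}/128$, that is at least $c\psi$. ∎

***Proof of Proposition 1.*** Take $s=1/(4\Lambda)$ and $q=\lceil\eta^{-2/3}\rceil$. View $A$ as a tensor of size $(q+1)\times(q+1)\times1\times\cdots\times1$, with truncation $(q,q,1,\dots,1)$. Then $e_{\rm opt}=s$ and $\|\mathcal A\|_F\le2\eta^{-1/3}$.

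The columns of $\hat A_{(1)}$ lie in $\mathcal R(U^{(1)})$, so the tensor error is at least the error $\hat e$ of the first mode. By (5.2), with probability at least $c\Lambda^{-4}$,
$$\hat e\ge\tfrac34=\Lambda s+\tfrac12\ge\Lambda e_{\rm opt}+\tfrac14\eta^{1/3}\|\mathcal A\|_F.\qquad∎$$

### 5.2 The uniform start

***Proof of Proposition 2.*** Put $J=m^{N-1}$. We have $A_{(1)}=av_1^T+s\,bv_2^T$, where $v_2=J^{-1/2}(1,\dots,1)^T$ and $v_1\perp v_2$ is a unit vector. This is the case $q=1$ of the family, with $\xi=(v_1^TS/v_2^TS)^2$.

The variables $v_1^TS$ and $v_2^TS$ have variance $1/12$, and their means are $0$ and $\sqrt J/2$. For $x=s^7\eta$, Chebyshev's inequality gives
$$\mathbb P\{\xi>x\}\le\mathbb P\{v_2^TS<\sqrt J/4\}+\mathbb P\{(v_1^TS)^2>xJ/16\}\le\frac4{3J}+\frac4{3xJ}\le\frac3{xJ}.$$
If $\xi\le x$, then by (5.1) the rule fires at $k=0$ and $\hat e^2\ge1-\eta$. As before, the tensor error is at least $\hat e$. Finally, the approximation $a\circ\cdots\circ a$ shows that $e_{\rm opt}\le s$. ∎

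## 6 Conclusions

In this paper, we determined the worst-case reliability of the stagnation rule for ALS, up to absolute constants. With a Gaussian start, the rule yields a relative excess error of order $\min\{\eta^{1/3},r^{1/4}\eta^{1/2}\}$ at fixed confidence, for every matrix. No data-independent start improves this order. The result gives $t$-HOSVD-ALS and $st$-HOSVD-ALS an error bound under a computable stopping rule, and it shows that the uniform start on $[0,1]$ should be replaced.

We have not optimized the constants, and those produced by the proof are large. The upper bound uses rotation invariance. It would be useful to extend it to centered sparse or Kronecker-structured starts, and to shifted iterations such as [14].

## A Proof of Lemma 1

We take $A=\Sigma$ and drop the index $k$. Put
$$M=\Sigma^2,\quad G=(I+T^TT)^{-1/2},\quad X=\binom ITG,\quad P=XX^T,$$
$$H=X^TMX,\qquad E=(I-P)MX=MX-XH.$$
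The blocks of $P$ satisfy $P_{21}=TG^2$ and
$$Q_1:=I-P_{11}=f(T^TT),\qquad Q_2:=P_{22}=TP_{21}^T=f(TT^T).$$
Since $e_k^2=\operatorname{tr}M(I-P)$ and $\operatorname{tr}Q_1=\operatorname{tr}Q_2$,
$$g=\operatorname{tr}\Delta_1f(T^TT)+\operatorname{tr}\Delta_2f(TT^T).\tag{A.1}$$

**Progress of one step.** We have $L_{k+1}R_k^T=AP'$, where $P'=A^TXH^{-1}X^TA$ is an orthogonal projector. From $X^TM^2X=H^2+E^TE$ we get
$$\|AP'\|_F^2=\operatorname{tr}H+d,\qquad d:=\|EH^{-1/2}\|_F^2.$$
Now $e_k^2=\|A\|_F^2-\operatorname{tr}H$ and $e_{k+1}\le\|A-AP'\|_F$. Hence $g_k-g_{k+1}\ge d$.

**The lower block.** The function $\phi(x)=\max\{1-x,0\}$ satisfies
$$|\phi(x)-\phi(y)|\le|x-y|/\sqrt y\qquad(x,y>0).$$
This is clear if $y\le1$ or if $x,y\ge1$. If $x<1<y$, it follows from $1-x\le(y-x)/y$.

Let $B=\phi(M)=\operatorname{diag}(0,\Delta_2)$. Comparing entries in eigenbases of $M$ and $H$ gives
$$\|(I-P)BX\|_F\le\|\phi(M)X-X\phi(H)\|_F\le\|(MX-XH)H^{-1/2}\|_F=\sqrt d.\tag{A.2}$$
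Thus $\|BP-PB\|_F^2=2\|(I-P)BX\|_F^2\le2d$. The off-diagonal blocks of this commutator are $\Delta_2P_{21}$ and its negative transpose, so $\|\Delta_2P_{21}\|_F^2\le d$. Therefore
$$\operatorname{tr}(I-\Pi_2)Q_2\Delta_2=\langle(I-\Pi_2)T,\ \Delta_2P_{21}\rangle\le\sqrt{\Phi d}.\tag{A.3}$$

**The upper block.** Put
$$Z=(I-P)\binom{(I-\Pi_1)G^{-1}}{0},\qquad\hat Q=(I-\Pi_1)Q_1(I-\Pi_1).$$
Then $Z^TZ=G^{-1}\hat QG^{-1}$. Using $Q_1\preceq T^TT$ in the first term and $Q_1\preceq I$ in the second,
$$\|Z\|_F^2=\operatorname{tr}\hat Q+\operatorname{tr}\hat QT^TT\le2\Phi.$$
Since $M=I+\operatorname{diag}(\Delta_1,0)-B$, we have $H\preceq I+G\Delta_1G$. Hence
$$\|ZH^{1/2}\|_F^2\le2\Phi+\|Q_1^{1/2}(I-\Pi_1)\Delta_1^{1/2}\|_F^2\le2\Phi+(\sqrt g+\sqrt\Gamma)^2\le2\Phi+\tfrac94g.$$
The same formula for $M$ gives $(I-P)\binom{\Delta_1G}{0}=E+(I-P)BX$. Take the inner product with $Z$ and use (A.2):
$$\operatorname{tr}(I-\Pi_1)Q_1\Delta_1\le\big(\|ZH^{1/2}\|_F+\|Z\|_F\big)\sqrt d\le3\sqrt{d(\Phi+g)}.\tag{A.4}$$

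**The deflated part.** By the Cauchy–Schwarz inequality and $Q_t^2\preceq Q_t$,
$$\sum_{t=1}^2\operatorname{tr}\Pi_tQ_t\Delta_t\le\sum_{t=1}^2\|\Pi_t\Delta_t^{1/2}\|_F\|Q_t\Delta_t^{1/2}\|_F\le\sqrt{\Gamma g}\le g/2.$$
Adding this to (A.3) and (A.4), and using (A.1), gives $g\le g/2+4\sqrt{d(\Phi+g)}$. Together with $d\le g_k-g_{k+1}$, this proves the lemma. ∎

## B Proof of Theorem 1

We use three standard facts.

- **(G1)** If $Y$ is Gaussian with $p$ columns and $\|D\|_2\le1$, then $\mathbb P\{\|DY\|_2>\|D\|_F+\sqrt p+u\}\le e^{-u^2/2}$ for $u>0$ [7, Propositions 10.1 and 10.3].
- **(G2)** If $Y$ is Gaussian of size $(r-p)\times r$ and $2\le p\le r-2$, then $\mathbb E\|Y^\dagger\|_F^2=(r-p)/(p-1)$ [7, Proposition 10.2].
- **(G3)** If $z$ is a Gaussian vector, $0\le c_i\le1$ and $a=\sum c_i$, then $\mathbb P\{|\sum c_iz_i^2-a|\ge2\sqrt{au}+2u\}\le2e^{-u}$ for $u>0$ [18, Lemma 1].

Let $\rho_1\ge\dots\ge\rho_r$ be the singular values of $\Omega_1^{-1}$. Write $\rho=\operatorname{diag}(\rho_l)$ and $\bar\rho=r^{-1}\sum_l\rho_l^2$. By rotation invariance we may realize $\Omega_1^{-1}=O'\rho\,O^T$, where $O,O'$ are Haar orthogonal and $O,O',\rho,\Omega_2$ are independent. With $W=\Omega_2O'$,
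$$T_k=D_{2,k}W\rho\,O^TD_{1,k}.\tag{B.1}$$
Here $W$ is Gaussian, and $W,\rho,O$ are independent. The event
$$\mathcal N=\{\|\Omega_1\|_2>4\sqrt\tau\}=\{\rho_r<1/(4\sqrt\tau)\}$$
depends only on $\rho$.

Define the deterministic quantities
$$\kappa_k=\frac{\|D_{1,k}\|_F^2\|D_{2,k}\|_F^2}\tau,\qquad\mu_{t,k}=\frac{\operatorname{tr}\Delta_tD_{t,k}^2}{\|D_{t,k}\|_F^2},\qquad\bar g_k=\kappa_k(\mu_{1,k}+\mu_{2,k}).$$
The number $\kappa_k$ will determine how many directions are deflated, and $\bar g_k/64$ will be a likely lower bound for $g_k$.

The sequence $\kappa_k$ is nonincreasing. Since $\|D_{1,k}\|_F^2\le r$, $\|D_{2,k}\|_F^2\le e_*^2$ and $\tau=r+e_*^2$,
$$\kappa_k\le\|D_{t,k}\|_F^2\le\tau\qquad(t=1,2).\tag{B.2}$$
Also
$$\bar g_k=\tau^{-1}\sum_{i\le r<j}(\sigma_j/\sigma_i)^{4k+2}(\sigma_i^2-\sigma_j^2)\longrightarrow0\qquad(k\to\infty).$$

**Lemma 2.** *For all $k\ge0$ and $K>0$,*
$$\mathbb P\{\|T_k\|_F^2\ge K\tau\}\le C\sqrt{\kappa_k/K}.\tag{B.3}$$
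*Suppose that $\kappa_k\ge1$, and that an event $\mathcal F$ satisfies $\mathbb P(\mathcal F\mid\rho)\le C_0/\kappa_k$ outside $\mathcal N$, for an absolute constant $C_0$. Then*
$$\mathbb P\big(\mathcal F\cap\{\|T_k\|_F^2\ge K\tau\}\big)\le C\kappa_k^{-1/4}K^{-1/2}.\tag{B.4}$$

***Proof.*** We first show that, for $x>0$,
$$\mathbb E\min\{1,x\bar\rho\}\le C\sqrt x,\qquad\mathbb E\big[\min\{1,x\bar\rho\}1_{\mathcal N}\big]\le C\sqrt x\,e^{-\tau/2}.\tag{B.5}$$
Let $y_i=\sum_l\rho_l^2O_{il}^2$, the squared norm of column $i$ of $\Omega_1^{-1}$. Since $\mathbb EO_{il}^2=1/r$ and $\mathbb EO_{il}^4\le3/r^2$, we have $\mathbb E(y_i\mid\rho)=\bar\rho$ and $\mathbb E(y_i^2\mid\rho)\le3\bar\rho^2$. By Paley–Zygmund, $\mathbb P(y_1\ge\bar\rho/2\mid\rho)\ge1/12$. Hence
$$\min\{1,x\bar\rho\}\le24\,\mathbb E(\min\{1,xy_1\}\mid\rho),$$
and it suffices to prove (B.5) with $y_1$ in place of $\bar\rho$.

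Let $v$ be a unit vector orthogonal to rows $2,\dots,r$ of $\Omega_1$, chosen as a function of those rows. Let $\zeta$ be its inner product with row 1. Then $y_1=\zeta^{-2}$, and $\zeta$ is standard normal and independent of $\Omega'=\Omega_1(I-vv^T)$. The first bound in (B.5) follows from
$$\int_{\mathbb R}\min\{1,x/u^2\}\,du=4\sqrt x.$$

For the second bound, note that $\|\Omega'\|_2\le\|\Omega_1\|_2\le\|\Omega'\|_2+|\zeta|$. So on $\mathcal N$, either $\|\Omega'\|_2>3\sqrt\tau$ or $|\zeta|>\sqrt\tau$. The former event is independent of $\zeta$ and has probability at most $e^{-\tau/2}$, by (G1). On the latter, the density of $\zeta$ is at most $e^{-\tau/2}$. The same integral now completes the proof of (B.5).

Given $(\rho,O)$, each entry in column $i$ of $W\rho O^T$ is centered normal with variance $y_i$. Its fourth moment given $\rho$ is therefore at most $9\bar\rho^2$. Minkowski's inequality gives $\mathbb E(\|T_k\|_F^4\mid\rho)\le(3\kappa_k\tau\bar\rho)^2$, so
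$$\mathbb P(\|T_k\|_F^2\ge K\tau\mid\rho)\le\min\{1,u^2\}\le\min\{1,u\},\qquad u=3\kappa_k\bar\rho/K.$$
With (B.5), this proves (B.3).

Put $\omega=C_0/\kappa_k$. Outside $\mathcal N$, the event in (B.4) has conditional probability at most $\min\{\omega,u^2\}\le\omega\min\{1,u/\sqrt\omega\}$. On $\mathcal N$ we use the bound $\min\{1,u\}$. By (B.5), the total probability is at most
$$C\big(\omega^{3/4}+e^{-\tau/2}\big)\sqrt{\kappa_k/K}.$$
Since $\tau\ge\kappa_k$, this proves (B.4). ∎

**Lemma 3.** *Outside $\mathcal N$, we have $\mathbb P(g_k<\bar g_k/64\mid\rho)\le18/\kappa_k$.*

***Proof.*** Fix $\rho$ outside $\mathcal N$ and drop the index $k$. If $J\succeq0$, then each ordered eigenvalue of $\rho J\rho$ is at least $\rho_r^2$ times the corresponding eigenvalue of $J$. So there is an orthogonal matrix $V$, depending measurably on $\rho$ and $J$, with
$$\rho J\rho\succeq V^TJV/(16\tau).$$

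Apply this with $J=W^TD_2^2W$ and put $Y_1=WVO^T$. Given $W$, the matrix $VO^T$ is Haar distributed, so $Y_1$ is Gaussian. Apply it again with $J=O^TD_1^2O$ and put $Y_2=WV^TO^T$. This time $V$ and $O$ are independent of $W$, so $Y_2$ is Gaussian too. For $\tilde T_t=D_2Y_tD_1/(4\sqrt\tau)$, formula (B.1) gives
$$T^TT\succeq\tilde T_1^T\tilde T_1,\qquad TT^T\succeq\tilde T_2\tilde T_2^T.$$

By (G1) with $u=2\sqrt\tau$ and by (B.2), each inequality $\|\tilde T_t\|_2\le1$ fails with probability at most $e^{-2\tau}\le1/\kappa$. Suppose that both hold. Since $f$ is operator monotone and $f(x)\ge x/2$ on $[0,1]$, formula (A.1) gives
$$g\ge\tfrac12\|\tilde T_1\Delta_1^{1/2}\|_F^2+\tfrac12\|\Delta_2^{1/2}\tilde T_2\|_F^2.$$

The $t$-th squared norm is a weighted sum of independent $\chi_1^2$ variables, with mean $\kappa\mu_t/16$. Each weight is at most $\|D_{3-t}\|_F^{-2}\le1/\kappa$ times the sum of the weights. The variance is therefore at most $2/\kappa$ times the squared mean. By Chebyshev's inequality, the squared norm falls below half its mean with probability at most $8/\kappa$. Outside these four exceptional events, $g\ge\kappa(\mu_1+\mu_2)/64$. ∎

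**Lemma 4.** *Suppose that $\kappa_{k_0}\ge4096$. There are random projectors $\Pi_{1,k},\Pi_{2,k}$ and numbers $\Phi_k$ satisfying (3.2) for every $k$, with the following properties. The sequences $\Phi_k$ and $\Gamma_k=\sum_t\operatorname{tr}\Delta_t\Pi_{t,k}$ are nonincreasing, and*
$$\mathbb E\Phi_{k_0}\le C\tau,\qquad\mathbb P(\Gamma_{k_0}>\bar g_{k_0}/512\mid\rho)\le C/\kappa_{k_0}.$$

***Proof.*** Write $\kappa=\kappa_{k_0}$ and $p=\lfloor\kappa/2048\rfloor\ge2$. By (B.2), both $\Sigma_1$ and $\Sigma_2$ have order at least $2048p$.

Let $\Pi_{1,k}$ and $\Pi_{2,k}$ project onto the spans of the first $p$ columns of $D_{1,k}O$ and $D_{2,k}W$, respectively. Let $T_k'$ be the matrix (B.1) with $\rho_1,\dots,\rho_p$ replaced by zero, and put $\Phi_k=\|T_k'\|_F^2$. Then
$$T_k(I-\Pi_{1,k})=T_k'(I-\Pi_{1,k}),\qquad(I-\Pi_{2,k})T_k=(I-\Pi_{2,k})T_k',$$
so (3.2) holds.

*Monotonicity.* The entries of $T_k'$ are nonincreasing in modulus, so $\Phi_k$ is nonincreasing. For $\Gamma_k$, let $F$ and $\Delta$ be diagonal, and let $\Pi(u)$ project onto $\mathcal R(e^{uF}Y)$ for a fixed $Y$. Then $\Pi'=(I-\Pi)F\Pi+\Pi F(I-\Pi)$, whence
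$$\frac d{du}\operatorname{tr}\Delta\Pi=\sum_{i,j}\Pi_{ij}^2(\Delta_{ii}-\Delta_{jj})(F_{ii}-F_{jj}).$$
For $(\Delta,F)=(\Delta_1,-\log\Sigma_1)$ and for $(\Delta,F)=(\Delta_2,\log\Sigma_2)$, every term is nonpositive. Thus $\Gamma_k$ is nonincreasing.

*The bound on $\Phi_{k_0}$.* Let $Y$ consist of the first $r-p$ rows of $\Omega_1$. By interlacing, $\sum_{l>p}\rho_l^2\le\|Y^\dagger\|_F^2$. Hence (G2) gives
$$\mathbb E\Phi_{k_0}=\frac{\kappa\tau}r\,\mathbb E\sum_{l>p}\rho_l^2\le\frac{\kappa\tau}{p-1}\le C\tau.$$

*The bound on $\Gamma_{k_0}$.* Fix $t$, and write $D=D_{t,k_0}$ and $a=\|D\|_F^2\ge\kappa$. The projector $\Pi_{t,k_0}$ is independent of $\rho$. It has the law of the projector $\Pi$ onto $\mathcal R(DY)$, where $Y$ is now Gaussian with $p$ columns. We have
$$\operatorname{tr}\Delta_t\Pi\le\|\Delta_t^{1/2}DY\|_F^2\big/\sigma_{\min}(DY)^2.$$
The numerator has mean $pa\mu_{t,k_0}$, and its variance is at most $2/p$ times its squared mean. It exceeds twice its mean with probability at most $2/p$.

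For the denominator, take a $1/4$-net of the unit sphere in $\mathbb R^p$ with at most $9^p$ points, and apply (G3) with $u=a/100$ at each point $x$ of the net. This gives
$$\|Y^TD^2Y-aI\|_2\le2\max_x\big|\|DYx\|_2^2-a\big|\le a/2,$$
except with probability $2\cdot9^pe^{-a/100}\le2e^{-\kappa/200}$.

Thus $\operatorname{tr}\Delta_t\Pi\le4p\mu_{t,k_0}\le\kappa\mu_{t,k_0}/512$, except with probability $C/\kappa$. Summing over $t$ completes the proof. ∎

***Proof of Theorem 1.*** The claim is trivial for $\theta>1/128$, so assume $\theta\le1/128$. Put $K=\gamma/(128\theta\tau)$. Call an index $k$ *bad* if
$$\gamma\le g_k<2\gamma\quad\text{and}\quad g_k-g_{k+1}\le\theta g_k.$$
We show that a bad index exists with probability at most $CK^{-1/2}$. Applying this with $2^j\gamma$ in place of $\gamma$ and summing over $j\ge0$ then proves the theorem.

Suppose that $k$ is bad and that (3.2) holds with $\Gamma\le\gamma/4$. Lemma 1 gives $g_k\le64\theta\Phi+g_k/2$, so
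$$\Phi\ge K\tau.\tag{B.6}$$
In particular, we may take $\Pi_1=\Pi_2=0$ and $\Phi=\|T_k\|_F^2$. Since $\|T_l\|_F$ is nonincreasing in $l$,
$$k\text{ bad}\ \Longrightarrow\ \|T_l\|_F^2\ge K\tau\quad\text{for all }l\le k.\tag{B.7}$$

Let $k_0$ be the first index with $\bar g_{k_0}\le128\gamma$. We split the indices into three deterministic classes, some of which may be empty.

*Class 1: $\kappa_k<4096$.* Apply (B.7) and (B.3) at the first index of the class. The class contains a bad index with probability at most $CK^{-1/2}$.

*Class 2: $\kappa_k\ge4096$ and $k<k_0$.* For $i\ge12$, consider the indices $k<k_0$ with $2^i\le\kappa_k<2^{i+1}$. Let $l$ be the first of them and $l'$ the last. If one of them is bad, then
$$g_{l'}<2\gamma<\bar g_{l'}/64\qquad\text{and}\qquad\|T_l\|_F^2\ge K\tau.$$
By Lemma 3, outside $\mathcal N$ the first event has conditional probability at most $18/\kappa_{l'}\le36/\kappa_l$. By (B.4), both events occur with probability at most $C2^{-i/4}K^{-1/2}$. The sum over $i$ is at most $CK^{-1/2}$.

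*Class 3: $\kappa_k\ge4096$ and $k\ge k_0$.* If this class is nonempty, then $\kappa_{k_0}\ge4096$ and Lemma 4 applies. Suppose that it contains a bad index $k$. There are two cases.

- If $\Gamma_{k_0}>\gamma/4$, then $\Gamma_{k_0}>\bar g_{k_0}/512$. Also $\|T_{k_0}\|_F^2\ge K\tau$ by (B.7). By Lemma 4 and (B.4), this has probability at most $CK^{-1/2}$.
- If $\Gamma_{k_0}\le\gamma/4$, then $\Gamma_k\le\gamma/4$. So $\Phi_{k_0}\ge\Phi_k\ge K\tau$ by (B.6). By Markov's inequality, this has probability at most $\min\{1,C/K\}\le CK^{-1/2}$.

Adding the bounds for the three classes completes the proof. ∎

## C Proof of Theorem 3

Let $\pi_n$ denote multiplication by $U^{(n)}U^{(n)T}$ in mode $n$. These maps are commuting orthogonal projectors. As in [3],
$$\|\mathcal A-\hat{\mathcal A}\|_F^2=\sum_{n=1}^N\|(I-\pi_n)\pi_{n-1}\cdots\pi_1\mathcal A\|_F^2\le\sum_{n=1}^N\hat e_n^2,$$
where $\hat e_n$ is the error of the ALS run in mode $n$. The inequality is an equality for $st$-HOSVD-ALS.

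In either algorithm, the matrix treated in mode $n$ is $A_{(n)}$ multiplied on the right by a matrix with orthonormal columns. Its norm is therefore at most $\|\mathcal A\|_F$. Its optimal rank-$R_n$ error is at most that of $A_{(n)}$, which is at most $e_{\rm opt}$. This matrix is also independent of the start used in mode $n$.

Put $x_n=\max\{\hat e_n-e_{\rm opt},0\}/\|\mathcal A\|_F$. Condition on the earlier modes and apply Corollary 1 with $\nu=\|\mathcal A\|_F$. Under either scaling of the rule, this gives
$$\mathbb P\{x_n>\varepsilon\}\le C\psi(\eta,\varepsilon,R_n).$$
By (3.4), $\mathbb Ex_n\le C\eta^{1/3}$. The triangle inequality in $\mathbb R^N$ gives
$$\|\mathcal A-\hat{\mathcal A}\|_F\le\sqrt N\,e_{\rm opt}+\Big(\sum_nx_n^2\Big)^{1/2}\|\mathcal A\|_F.$$
The first claim follows by a union bound over the modes. The bound (4.1) follows from $(\sum_nx_n^2)^{1/2}\le\sum_nx_n$. ∎
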